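# How Many Binding Benders Constraints Does a Mixed 0-1 Program Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas and Bergthaller proposed to start Benders's method from a few of the master constraints that are binding at the linear programming optimum. We determine how many of these constraints may be needed when the discrete variables range over a set $\Omega\subseteq\{0,1\}^n$ and $n$ is large. We ask only for a fraction $\rho$ of the improvement in the lower bound that all binding constraints give together. For every $0<\rho\le 1-16/n$, the worst-case number over all problems and all $\Omega$ is

$$2^n\left(1-\Theta\big(n^{-1/2}\ln^{3/2}n\big)\right).$$

Thus almost one constraint per 0-1 point may be needed, however small $\rho$ is. This differs from the threshold $2^{n-1}$ known for lattice-free sets. If $\Omega$ is the whole cube and the subproblem is always feasible, the worst-case number is $(1+o(1))2^{n-1}$ for $\rho\le 1/2$, but at least $\frac{33}{64}2^n$ for $\rho>3/4$. We also determine, to second order, the largest number of extreme rays of a cone generated by 0-1 vectors.

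## 1. Introduction

Let $Q=\{0,1\}^n$ and let $\Omega\subseteq Q$ be nonempty. We study the problem

$$(P)\qquad \min\{cx+gy \mid Ax+Dy=b,\ x\ge0,\ y\in\Omega\}.$$

Its relaxation (LP) has $y\in[0,1]^n$ in place of $y\in\Omega$. We assume that $A$ has full row rank and that the linear program in $x$ has an optimum for each $y\in[0,1]^n$. Let $u^k$, $k\in S$, be the extreme points of $U=\{u\mid uA\le c\}$. By the theorem of Benders [4], (P) has the same value as the master problem

$$\min\{w_0\mid w_0\ge (g-u^kD)y+u^kb,\ k\in S;\ y\in\Omega\}.$$

Fix an optimal solution $(\bar x,\bar y)$ of (LP), with value $\bar w_0$, and let $S(\bar y)$ index the master constraints that are binding at $(\bar w_0,\bar y)$. These constraints have the form

$$w_0\ge \bar w_0+\ell_k(y),\qquad \ell_k(y)=(g-u^kD)(y-\bar y).$$

McDaniel and Devine [9] found that the constraints generated in solving (LP) often come close to solving (P). Balas and Bergthaller [3] therefore start the method with between $p+1$ and $n+1$ binding constraints, where $p$ is the number of basic components of $\bar y$. They allow that all binding constraints might be needed, but report that in practice the number tends to be nearer $p+1$ than $2^p$. Our question is what can be guaranteed for the best possible choice of binding constraints.

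The master problem restricted to a nonempty set $W\subseteq S(\bar y)$ has value $\bar w_0+\gamma(W)$, where

$$\gamma(W)=\min_{y\in\Omega}\ \max_{k\in W}\ \ell_k(y).$$

Put $\gamma=\gamma(S(\bar y))$, and consider only problems with $\gamma>0$. For $0<\rho\le1$ define

$$t(\rho)=\min\{|W| : W\subseteq S(\bar y),\ \gamma(W)\ge\rho\gamma\}.$$

Let $\tau(n,\rho)$ be the maximum of $t(\rho)$ over all problems with $n$ binary variables, and $\tau_0(n,\rho)$ the maximum over those with $\Omega=Q$. One constraint for each point of $\Omega$ is always enough, so $\tau_0\le\tau\le2^n$. We use $n$ rather than $p$ because $t(\rho)$ is unbounded already for $p=2$ (Remark 1).

The closest earlier result concerns intersection cuts. The inequality $\gamma(W)\ge\rho\gamma$ says that the polyhedron $\{y\mid \ell_k(y)\le\rho\gamma,\ k\in W\}$ has no point of $\Omega$ in its interior. With $\mathbb Z^n$ in place of $\Omega$, Averkov, Basu and Paat [2, Theorem 2] proved that lattice-free polyhedra with at most $i$ facets approximate all corner polyhedra within a factor depending only on $n$ if and only if $i>2^{n-1}$. Their factor is four times the flatness constant. Their theorem does not apply here: a polyhedron that avoids $\Omega$ need not be lattice-free, and we must select from given inequalities.

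In this paper we show that for 0-1 sets the threshold is different, and we find it to second order. Write $\omega(n)=n^{-1/2}\ln^{3/2}n$. For all $n$ above an absolute constant,

$$(1)\qquad 1-65\,\omega(n)\ \le\ 2^{-n}\tau(n,\rho)\ \le\ 1-\frac{\omega(n)}{2000}\qquad\text{if } 0<\rho\le1-\frac{16}{n}.$$

In the worst case, then, one percent of the improvement takes nearly as many constraints as all of it. The lower bound is proved in Section 2 and the upper bound in Section 3.

For the whole cube the answer depends on $\rho$. For large $n$,

$$(2)\qquad \tfrac12\ \le\ 2^{-n}\tau_0(n,\rho)\ \le\ \tfrac12+n^{-1/4}\qquad\text{if } 0<\rho\le\tfrac12 .$$

The upper bound is proved in Section 4. The ratio in (2) is at least $33/64$ for $\rho>3/4$, and it approaches 1 as $\rho\to1$ and $n\to\infty$. Section 5 gives a numerical example.

The order $\omega(n)$ has a precedent in Kostochka's work [8] on the largest boundary of a monotone family of sets. We cite that work from memory and use no result from it. We claim no novelty for Lemma 1, or for the case of Theorem 2 in which $X$ is such a boundary. The point of Theorem 2 is that it requires no monotonicity and allows any $\bar y$.

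Throughout, $\mu$ is the uniform probability measure on the cube, $|y|=\sum_i y_i$, $y(C)=\sum_{i\in C}y_i$, and $r^+=\max\{r,0\}$. The points $y-e_i$ and $y+e_i$ that lie in $Q$ are the *lower* and *upper neighbors* of $y\in Q$.

## 2. Problems That Need Many Binding Constraints

Let $\bar y\in(0,1)^n$, and let $V\subset\mathbb R^n$ be a finite set with $0$ in the interior of its convex hull. Write $\operatorname{conv}V=\{u\mid uA\le\mathbf 1\}$, with one column of $A$ for each facet. We call

$$(3)\qquad \min\{\mathbf 1x\mid Ax-y=-\bar y,\ x\ge0,\ y\in\Omega\}$$

a *corner problem*. Its relaxation has the unique optimum $(0,\bar y)$, which is nondegenerate with $p=n$. Its master constraints are $w_0\ge v(y-\bar y)$, where $v$ runs over the vertices of $\operatorname{conv}V$. All of them are binding, so $\gamma$ is the entire gap between (LP) and (P).

For a nonempty family $\mathcal C$ of subsets of $\{1,\dots,d\}$, let

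$$\kappa(y)=\min_{C\in\mathcal C}y(C).$$

**Theorem 1.** Let $1\le d<n$ and $X=\{y\in Q\mid\kappa(y)=1\}$. In each of the following cases there is a corner problem with at most $2^{(d+2)^2}n$ continuous variables and with $t(\rho)\ge|X|$.

(a) $\Omega=\{y\in Q\mid \kappa(y)\le1\}$ and $0<\rho\le1$.

(b) $\Omega=Q$ and $1-1/h<\rho\le1$. Here $h$ is a positive integer such that the support of every $z\in Q$ with $\kappa(z)\ge2$ contains a set $H\subseteq\{1,\dots,d\}$ with $|H|\le h$ and $|H\cap C|\ge2$ for all $C\in\mathcal C$.

*Proof.* Let $y^*$ have its first $d$ coordinates equal to $0$ and the others equal to $1/2$. Put $\lambda=0$ in case (a) and $\lambda=1-1/h$ in case (b). For each $z\in\Omega$ we construct an affine function $f_z$ such that

$$(4)\qquad f_z(y^*)=0,\qquad f_z(z)\ge1,\qquad f_z(s)+f_z(s')\le2\lambda\ \text{ for distinct } s,s'\in X.$$

The sets $C$ and $H$ below are chosen as functions of $z_1,\dots,z_d$ only.

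Suppose $\kappa(z)\le1$, and choose $C\in\mathcal C$ with $z(C)\le1$. Let

$$\Delta_z(y)=\sum_{i:\,z_i=0}y_i+\sum_{i:\,z_i=1}(1-y_i),$$

which on $Q$ is the Hamming distance to $z$. Define

$$(5)\qquad f_z(y)=1-2\Delta_z(y)+\big(2\Delta_z(y^*)-1\big)\big(1-y(C)\big).$$

Since $y^*(C)=0$, we have $f_z(y^*)=0$. Since $\Delta_z(y^*)\ge1/2$, the last term of (5) is nonnegative at $z$ and nonpositive on $X$. Hence $f_z(z)\ge1$, with equality if $z\in X$, and $f_z\le-1$ on $X\setminus\{z\}$. This gives (4).

Suppose $\kappa(z)\ge2$, which occurs only in case (b). Put $f_z(y)=y(H)/|H|$. The support of a point of $X$ cannot contain $H$, so $f_z\le1-1/h$ on $X$. Again (4) holds.

Now let $V$ consist of the gradients of the $f_z$ and the vectors in $\{-\varepsilon,\varepsilon\}^n$. Obtain $\bar y$ from $y^*$ by replacing each zero with $\varepsilon$, and form problem (3). As $\varepsilon\to0$, each function $v(y-\bar y)$, $v\in V$, tends on $Q$ to the corresponding $f_z$ or to zero. In particular $\gamma\ge1-o(1)$. Since $\rho>\lambda$, for small $\varepsilon$ we obtain

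$$(6)\qquad u(s-\bar y)+u(s'-\bar y)<2\rho\gamma\qquad\text{for all } u\in\operatorname{conv}V \text{ and distinct } s,s'\in X.$$

No constraint reaches the level $\rho\gamma$ at two points of $X$. Hence $t(\rho)\ge|X|$.

It remains to count the facets of $\operatorname{conv}V$. The number $\Delta_z(y^*)$ does not depend on $z_{d+1},\dots,z_n$. So $V$ is a union of at most $2^{d+1}$ sets of the form $\{v\}\times\{-r,r\}^{n-d}$, with $v\in\mathbb R^d$ and $r\in\{0,\varepsilon,2\}$. Let $\Pi\subset\mathbb R^{d+1}$ be the convex hull of the corresponding points $(v,\pm r)$. Then

$$\operatorname{conv}V=\{u\mid (u_1,\dots,u_d,u_i)\in\Pi\ \text{ for all } i>d\}.$$

The inclusion $\subseteq$ is clear. For the converse, take $i>d$ with $|u_i|$ largest. There are convex weights $\theta_l$ with $(u_1,\dots,u_d)=\sum_l\theta_lv_l$ and $|u_i|\le\sum_l\theta_lr_l$. Therefore

$$u\in\sum_l\theta_l\big(\{v_l\}\times[-r_l,r_l]^{n-d}\big)\subseteq\operatorname{conv}V.$$

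The polytope $\Pi$ is full-dimensional and has at most $2^{d+2}$ vertices, hence at most $2^{(d+2)(d+1)}$ facets. The stated bound follows. Q.E.D.

By (6), the lower bound also holds when constraints from nonextreme points of $U$ are allowed. It thus applies to every rule for choosing dual solutions, at the start of Benders's method or later. It does not cover master problems with additional variables or with cuts derived from integrality. Also, $\bar y$ is interior to $\operatorname{conv}\Omega$ when $d\varepsilon<1$, so adding a description of $\operatorname{conv}\Omega$ to (LP) would change nothing.

To make $X$ large we take $\mathcal C$ at random, in the manner of Talagrand [10].

**Lemma 1.** There is a nonempty family $\mathcal C$ of subsets of $\{1,\dots,d\}$ with $\mu(\kappa\ne1)\le(64+o(1))\,\omega(d)$ as $d\to\infty$.

*Proof.* Put

$$\pi=(d\ln d)^{-1/2},\qquad a=(1-\pi)^{d/2},\qquad M=\left\lceil\frac{16\ln d}{d\pi a}\right\rceil.$$

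Choose $M$ sets $C$ independently, each containing each index independently with probability $\pi$.

By Hoeffding's inequality, all but a fraction $2/d^2$ of the points $y\in\{0,1\}^d$ satisfy $\big||y|-d/2\big|\le1/\pi$. Fix such a point. For large $d$ we have $|y|\ge d/4$ and $(1-\pi)^{1/\pi}\ge1/4$, so $a/4\le(1-\pi)^{|y|}\le4a$. Hence

$$\Pr(y(C)=0)\le4a,\qquad \Pr(y(C)=1)=|y|\pi(1-\pi)^{|y|-1}\ge \frac{d\pi a}{16}.$$

It follows that

$$\Pr(\kappa(y)\ne1)\le4aM+e^{-Md\pi a/16}\le64\,\omega(d)+4a+1/d.$$

Since $a\le e^{-d\pi/2}=o(\omega(d))$, averaging over $y$ proves the lemma. Q.E.D.

**Corollary 1.1.** There is an absolute constant $n_0$ such that the following bounds hold, all of them already for corner problems.

(i) $\tau(n,\rho)\ge(1-65\,\omega(n))2^n$ for $n\ge n_0$ and all $\rho>0$.

(ii) For all $\rho>0$, there are problems with at most $n^2$ continuous variables and $t(\rho)\ge(1-o(1))2^n$.

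(iii) $\tau_0(n,\rho)\ge2^{n-1}$ for $n\ge2$ and all $\rho>0$.

(iv) $\tau_0(n,\rho)\ge\frac{33}{64}2^n$ for $n\ge7$ and $\rho>3/4$.

(v) $\tau_0(n,\rho)\ge(1-65\,\omega(d))2^n$ for $n>d\ge n_0$ and $\rho>1-1/d$.

*Proof.* For (i) and (ii), use case (a) and Lemma 1, with $d=n-1$ and $d=\lfloor\sqrt{\log_2n}\rfloor-2$ respectively. For (iii), use case (a) with $\mathcal C=\{\{1\}\}$, which gives $\Omega=Q$. For (iv), use case (b) with $\mathcal C=\{\{1,2,3\},\{4,5,6\}\}$ and $h=4$. Here $\mu(X)=(7/8)^2-(1/2)^2=33/64$. For (v), use case (b) and Lemma 1, with $h=d$. Q.E.D.

**Remark 1.** For every $\rho>0$ and $n\ge3$ there is a problem with $\Omega=Q$, a unique nondegenerate optimum of (LP), $p=2$, and $t(\rho)\ge n-2$. In particular, the bound $|S(\bar y)|\le2^p$ stated in [3, Corollary 2.1] does not hold in general.

*Proof.* Let $a>6/\rho$, $\varepsilon=a^{-2n-2}$ and $v^k=(2a^{-k},a^{-2k})$. The convex hull of $v^0,v^3,\dots,v^n$, $(-1,0)$ and $(0,-\varepsilon)$ has $0$ in its interior. Write it as $\{u\mid uA\le\mathbf 1\}$. Minimize $\mathbf 1x+\varepsilon\sum_{l\ge3}y_l$ subject to $x\ge0$ and

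$$Ax=(2y_1-1,\ 2y_2-1)+\sum_{l\ge3}y_l\,(a^l,-a^{2l}).$$

The unique optimum of (LP) has $\bar x=0$ and $\bar y=(\frac12,\frac12,0,\dots,0)$, and all master constraints are binding. The product of $v^k$ with $(a^l,-a^{2l})$ is $1$ for $l=k$, lies in $(0,2/a]$ for $l<k$, and is negative for $l>k$.

Let $y\in Q$. If $l\ge3$ is the last index with $y_l=1$, the constraint from $v^l$ gives at least $1/2$ at $y$. If $y_3=\dots=y_n=0$, then $v^0$ or $(-1,0)$ gives at least $1$. So $\gamma\ge1/2$. At $y=e_l$, $l\ge3$, every constraint except the one from $v^l$ gives at most $3/a<\rho\gamma$. Hence $v^3,\dots,v^n$ are all needed. Q.E.D.

## 3. A Matching Upper Bound

From now on, the only property of the binding constraints that we use is that the $\ell_k$ are affine functions with a common zero in $[0,1]^n$.

**Theorem 2.** Let $n$ exceed a suitable absolute constant, let $\bar y\in[0,1]^n$, and let $X\subseteq Q$. Suppose that for each $s\in X$ there is an affine function $f_s$ with

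$$f_s(\bar y)=0,\qquad f_s(s)=1,\qquad f_s\le1-16/n\ \text{ on } X\setminus\{s\}.$$

Then $\mu(Q\setminus X)\ge\omega(n)/1000$.

*Proof.* After complementing variables, we may assume $\bar y_i\le1/2$ for all $i$. Put $\delta=\mu(Q\setminus X)$ and suppose that $\delta<\omega(n)/1000$. Then $\delta\le n^{-1/2+o(1)}$. All $o(1)$ terms below depend on $n$ alone.

We first normalize the functions $f_s$, and then show that most of them increase steeply along some edge leading down from $s$. This lets us estimate the probability of a certain event in two incompatible ways.

*Normalization.* Let $X_1$ consist of the points of $X$ with at least $n/4$ lower neighbors in $X$. A point $s\in X\setminus X_1$ either has $|s|<3n/8$ or has more than $n/8$ neighbors outside $X$. Hence

$$\mu(X\setminus X_1)\le e^{-n/32}+8\delta.$$

Fix $s\in X_1$. Let $v$ be the gradient of $f_s$, and put $G=\max_Qf_s-1$. Each lower neighbor $s-e_i\in X$ gives $v_i\ge16/n$, so $\sum_iv_i^+\ge4$. Since $f_s(y)=v(y-\bar y)$,

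$$1+G=\sum_{v_i>0}v_i(1-\bar y_i)+\sum_{v_i<0}|v_i|\,\bar y_i\ \ge\ \tfrac12\sum_iv_i^+ .$$

Therefore $G\ge\frac14\sum_iv_i^+\ge1$. The function $\varphi_s=(f_s-1)/G$ has the following properties.

(a) $\varphi_s(s)=0$, and $\varphi_s\le0$ on $X$.

(b) The positive entries of the gradient of $\varphi_s$ sum to at most $4$.

(c) The numbers $\varphi_s(y)^+$, over all neighbors $y$ of $s$, sum to $1$.

Property (c) holds because the maximum of an affine function on $Q$ equals its value at $s$ plus the sum of its positive increments along the edges at $s$.

*Steep edges.* Put $\eta=n^{-3/8}$. Let $X_2$ consist of those $s\in X_1$ that have a lower neighbor $y$ with $\varphi_s(y)\ge\eta$. We claim that

$$(7)\qquad \mu(Q\setminus X_2)\le n^{-1/8+o(1)}.$$

Define

$$\psi(y)=\min\Big\{1,\ \max_{s\in X_1}\varphi_s(y)^+/\eta\Big\}.$$

Then $0\le\psi\le1$, and $\psi=0$ on $X$ by (a). Summing over all edges of the cube, with lower end $y$ and upper end $y'$, put

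$$\alpha=2^{-n}\sum\big(\psi(y)-\psi(y')\big)^+,\qquad \beta=2^{-n}\sum\big(\psi(y')-\psi(y)\big)^+ .$$

Only edges with $y'\notin X$ contribute to $\beta$. For such a point $y'$, apply (b) to a function $\varphi_s$ that attains the maximum in the definition of $\psi(y')$. This shows that the edges with upper end $y'$ contribute at most $4/\eta$ to the sum. Thus $\beta\le4\delta/\eta$. Further, $(n-2|y|)^2$ has mean $n$, so by the Cauchy–Schwarz inequality

$$\alpha-\beta=2^{-n}\sum_{y\in Q}\psi(y)\,(n-2|y|)\le\sqrt{\delta n}.$$

Let $s\in X_1\setminus X_2$. If the upper neighbors of $s$ account for at least half of the sum in (c), their $\psi$-values sum to at least $\min\{1,1/(2\eta)\}=1$. The edges with lower end $s$ then contribute at least $1$ to $2^n\beta$.

Otherwise the lower neighbors account for at least half, each with a term smaller than $\eta$. The edges with upper end $s$ then contribute at least $1/(2\eta)$ to $2^n\alpha$. Consequently

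$$\mu(X_1\setminus X_2)\le\beta+2\eta\alpha\le8\delta/\eta+2\eta\sqrt{\delta n}\le n^{-1/8+o(1)},$$

and (7) follows.

*An unlikely event.* Put $q=\frac14\sqrt{(\ln n)/n}$. Choose $w\in Q$ uniformly. Form a set $K$ by including each index $j$ with $w_j=0$ independently with probability $q$, and let $s=w+\sum_{j\in K}e_j$. Consider the event

$\mathcal E$: for every lower neighbor $y$ of $w$ outside $X$, there is $j\in K$ with $y+e_j\in X$.

The density of $s$ with respect to $\mu$ has second moment $(1+q^2)^n\le n^{1/16}$. By (7) and the Cauchy–Schwarz inequality,

$$\Pr(s\notin X_2)\le n^{-1/32+o(1)}.$$

Condition on a value $s\in X_2$, and fix a lower neighbor $s-e_i$ with $\varphi_s(s-e_i)\ge\eta$. Each index in the support of $s$ lies in $K$ with conditional probability $q/(1+q)\le q$. By (b) and Markov's inequality, the following two statements hold together with probability at least $1-q-4q/\eta$: we have $i\notin K$, and the positive gradient entries of $\varphi_s$ indexed by $K$ sum to less than $\eta$.

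When they hold, $\varphi_s$ is positive at every point obtained from $s-e_i$ by lowering some of the coordinates in $K$. By (a), the lower neighbor $y=w-e_i$ of $w$ and all the points $y+e_j$, $j\in K$, then lie outside $X$. So $\mathcal E$ fails. As $q/\eta=n^{-1/8+o(1)}$, we conclude that

$$(8)\qquad \Pr(\mathcal E)\le n^{-1/32+o(1)}.$$

*A lower bound for the same event.* For $y\notin X$, let $\deg y$ be the number of upper neighbors of $y$ in $X$. For $w\in X$, let $\Lambda(w)$ be the sum of $1/\deg y$ over the lower neighbors $y$ of $w$ outside $X$. Double counting gives $\sum_{w\in X}\Lambda(w)\le2^n\delta$. The points $w\in X$ with $\Lambda(w)\le2\delta$ therefore have measure at least $1/2-\delta\ge1/3$.

Fix such a point $w$ and a lower neighbor $y\notin X$. Then $\deg y\ge2$, since $2\delta<1$. So there are $\deg y-1\ge\frac12\deg y$ indices $j$ with $w_j=0$ and $y+e_j\in X$. The set $K$ contains one of them with probability at least

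$$1-e^{-(q\deg y)/2}\ \ge\ e^{-2/(q\deg y)},$$

where we used $1-e^{-r}\ge r/(1+r)\ge e^{-1/r}$ for $r>0$.

These events, one for each $y$, are increasing in $K$. By Harris's inequality [7], increasing events under a product measure occur together with probability at least the product of their probabilities. Hence

$$\Pr(\mathcal E\mid w)\ge e^{-2\Lambda(w)/q}\ge e^{-4\delta/q}\ge n^{-0.016}.$$

Thus $\Pr(\mathcal E)\ge\frac13n^{-0.016}$, which contradicts (8) for large $n$. Q.E.D.

**Corollary 2.1.** For large $n$ and $0<\rho\le1-16/n$, we have $\tau(n,\rho)\le(1-\omega(n)/2000)\,2^n$.

*Proof.* Join two points of $\Omega$ if some $\ell_k$, $k\in S(\bar y)$, is at least $\rho\gamma$ at both. Take a maximal matching in this graph, and let $X$ be the set of unmatched points. One constraint for each matching edge and one for each point of $X$ suffice, so

$$t(\rho)\le\tfrac12(|\Omega|+|X|).$$

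For $s\in X$, choose $k\in S(\bar y)$ with $\ell_k(s)\ge\gamma$, and put $f_s=\ell_k/\ell_k(s)$. No two points of $X$ are joined, so $f_s<\rho$ on $X\setminus\{s\}$. Theorem 2 now gives $|X|\le(1-\omega(n)/1000)2^n$. Q.E.D.

Together with Corollary 1.1(i), this proves (1). The range of $\rho$ is best possible apart from the constant 16. Indeed, the corner problem with $\Omega=Q$, $V=\{-1,1\}^n$ and $\bar y=\frac12\mathbf 1$ needs all $2^n$ of its constraints when $\rho>1-2/n$.

The case $\bar y=0$ has a geometric consequence. Hare and Song [6] give the middle layer of $Q$ as an example of a large set in which no vector is a nonnegative combination of the others. The face $y_1=1$ is a larger example. In fact such a set can contain almost all of $Q$.

**Corollary 2.2.** The largest number of extreme rays of a cone generated by vectors in $\{0,1\}^n$ is $2^n(1-\Theta(\omega(n)))$.

*Proof.* Let $X$ be the set of 0-1 vectors that span extreme rays of such a cone. By Farkas's lemma, for each $s\in X$ there is a linear function equal to $1$ at $s$ and nonpositive on $X\setminus\{s\}$. Theorem 2 with $\bar y=0$ gives the upper bound.

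For the lower bound, take $X=\{\kappa=1\}$ from Lemma 1 with $d=n$. For $z\in X$, formula (5) with $y^*=0$ defines a linear function that is positive at $z$ and negative on $X\setminus\{z\}$. So every point of $X$ spans its own extreme ray of the cone generated by $X$. Q.E.D.

## 4. A Selection Procedure for the Whole Cube

When $\Omega=Q$, every vertex $z$ has a binding constraint with $\ell_k(z)\ge\gamma$. This constraint is at least $\gamma/2$ at the midpoint of $z$ and $\bar y$. The next lemma implies that the convex hull of any set containing more than half of the vertices contains one of these midpoints. Its induction was suggested by the order shattering of Anstee, Rónyai and Sali [1].

Call a pair $(E,F)$ of subsets of $\{0,1\}^d$ *heavy* if $|E|+|F|>2^d$.

**Lemma 2.** Let $(E_i,F_i)$ be finitely many heavy pairs, with weights $\theta_i\ge0$ that sum to $1$. For every $y\in[0,1]^d$ there is $z\in\{0,1\}^d$ such that

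$$z+y\in\sum_i\theta_i\,(\operatorname{conv}E_i+\operatorname{conv}F_i).$$

*Proof.* We use induction on $d$. For $d=0$ both members of a heavy pair are nonempty, and the statement holds.

For $d\ge1$, split each set $E$ into sections $E^0,E^1\subseteq\{0,1\}^{d-1}$ according to the first coordinate. Call $(E^a,F^{a'})$ a child of $(E,F)$ of type $a+a'$. If $(E,F)$ is heavy, then one of $(E^0,F^1)$, $(E^1,F^0)$ is heavy, and so is one of $(E^0,F^0)$, $(E^1,F^1)$. Thus every given pair has a heavy child of type 1, and a heavy child of type 0 or 2.

Let $\theta$ be the total weight of the pairs that have a heavy child of type 2. We pass the weight of each pair to its heavy children, splitting it if necessary.

- If $\theta\ge y_1$, give total weight $y_1$ to children of type 2 and the rest to children of type 1. Set $z_1=1$.
- If $\theta<y_1$, the pairs with a heavy child of type 0 have weight greater than $1-y_1$. Give total weight $1-y_1$ to children of type 0 and the rest to children of type 1. Set $z_1=0$.

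In both cases the mean type is $z_1+y_1$. Apply the induction hypothesis to the weighted children and $(y_2,\dots,y_d)$, and restore the first coordinate. The statement follows by convexity. Q.E.D.

We cannot afford a constraint for every vertex $z$. We will show that $z$ can be confined to a small set, the "tribes" set of Ben-Or and Linial [5].

**Selection Procedure**

*Step 0.* Complement variables so that $\bar y_i\le1/2$ for all $i$. Put $j=\lceil\frac54\log_2n\rceil$ and $L=\lfloor n/j\rfloor$. Choose $L$ disjoint blocks of $j$ coordinates each. Let $Z$ be the set of vertices that equal $1$ throughout at least one block.

*Step 1.* For each $z\in Z$, select a constraint $k\in S(\bar y)$ that maximizes $\ell_k(z)$.

*Step 2.* Let $R$ be the set of vertices at which all functions $\ell_k$ selected in Step 1 are smaller than $\gamma/2$. For each $z\in R$, select a constraint $k\in S(\bar y)$ that maximizes $\ell_k(z)$.

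**Theorem 3.** Let $\Omega=Q$, and let $n$ exceed a suitable absolute constant. The set $W$ selected by the procedure satisfies

$$\gamma(W)\ge\gamma/2,\qquad |W|\le\big(\tfrac12+n^{-1/4}\big)2^n.$$

*Proof.* The first inequality holds by construction. Put $\varepsilon=6\sqrt{(5/4)^j/L}$. Since $\frac54\log_2\frac54<0.41$, we have $\varepsilon=O(n^{-0.29})$. Also $\mu(Z)\le L2^{-j}\le n^{-1/4}/j$. It is therefore enough to prove $\mu(R)\le\frac12+\varepsilon$. Suppose this fails.

For a block $J$ and $\sigma\in\{0,1\}^J$, let $R_\sigma\subseteq\{0,1\}^{n-j}$ be the section of $R$ at $y_J=\sigma$, and let $r_J(\sigma)$ be its density. The function $r_J(y_J)-\mu(R)$ is the orthogonal projection of the indicator of $R$ onto the mean-zero functions of $y_J$. These spaces are orthogonal for different blocks. Hence the variances of the $r_J$ sum to at most $1/4$, and we can fix a block $J$ with variance at most $1/(4L)$.

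Let $\Gamma=\{\sigma\mid r_J(\sigma)>1/2\}$. By Chebyshev's inequality, the fraction of points $\sigma$ outside $\Gamma$ is less than

$$\frac1{4L\varepsilon^2}=\frac{(4/5)^j}{144}.$$

Put $a=(\mathbf 1+\bar y_J)/2\in[\frac12,\frac34]^J$, and let $\nu$ be the product measure on $\{0,1\}^J$ with mean $a$. Its density with respect to the uniform measure has second moment $\prod_i(1+(2a_i-1)^2)\le(5/4)^j$. The Cauchy–Schwarz inequality gives

$$(9)\qquad \nu(\sigma\notin\Gamma)<1/12 .$$

We claim that $a\in\operatorname{conv}\Gamma$. Otherwise there is $v\ne0$ such that $\xi=v(\sigma-a)$ is negative on $\Gamma$, and we apply the standard fourth moment argument. Under $\nu$, the terms $v_i(\sigma_i-a_i)$ are independent and have mean zero. Each has fourth moment at most $7/3$ times its squared variance. Hence $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$, and by Hölder's inequality

$$(\mathbb E|\xi|)^2\ge(\mathbb E\xi^2)^3/\mathbb E\xi^4\ge\tfrac13\,\mathbb E\xi^2 .$$

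On the other hand,

$$\tfrac14(\mathbb E|\xi|)^2=(\mathbb E\xi^+)^2\le\nu(\xi>0)\,\mathbb E\xi^2.$$

So $\nu(\xi>0)\ge1/12$, contrary to (9). This proves the claim.

Write $a=\sum_{\sigma\in\Gamma}\theta_\sigma\sigma$ with convex weights. Each pair $(R_\sigma,R_\sigma)$, $\sigma\in\Gamma$, is heavy. Let $\bar y'$ be the part of $\bar y$ outside $J$. Lemma 2 gives a 0-1 vector $z'$ with

$$(z'+\bar y')/2\in\sum_{\sigma\in\Gamma}\theta_\sigma\operatorname{conv}R_\sigma .$$

Let $z$ equal $1$ on $J$ and $z'$ elsewhere. Then $z\in Z$ and $(z+\bar y)/2\in\operatorname{conv}R$. The function selected for $z$ in Step 1 is at least $\gamma/2$ at this midpoint, and hence at some point of $R$. This contradicts the definition of $R$. Q.E.D.

Theorem 3 and Corollary 1.1(iii) together prove (2).

*Discussion.* The procedure takes exponential time and serves only to prove the bound. By Corollary 1.1(iv), no selection of $(1+o(1))2^{n-1}$ constraints can guarantee a fraction greater than $3/4$. We do not know where in $[\frac12,\frac34]$ the best fraction for this many constraints lies. Nor do we know whether $\tau_0(n,\frac12)=2^{n-1}+O(1)$.

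## 5. Numerical Example

The following problem illustrates the bound of Corollary 1.1(iii) for $n=p=4$. With $s_i=2y_i-1$, it reads

$$\begin{aligned}\min\ \ &2x_1+\tfrac1{10}\textstyle\sum_{i=2}^4(x_i'+x_i'')\\ &\textstyle\sum_{i=2}^4(x_i'+x_i'')-x_1=s_1,\\ &\tfrac{21}{10}(x_i'-x_i'')=s_i,\qquad i=2,3,4,\\ &x_1,\,x_i',\,x_i''\ge0,\qquad y\in\{0,1\}^4 .\end{aligned}$$

The unique optimum of (LP) has $\bar x=0$, $\bar y=\frac12\mathbf 1$ and $\bar w_0=0$. The set $U$ is the pyramid

$$u_1\ge-2,\qquad u_1+\tfrac{21}{10}|u_i|\le\tfrac1{10},\quad i=2,3,4,$$

with vertices $(\frac1{10},0,0,0)$ and $(-2,\pm1,\pm1,\pm1)$. The nine master constraints, all binding, are

$$(10)\qquad w_0\ge\tfrac1{10}s_1,$$

$$(11)\qquad w_0\ge-2s_1\pm s_2\pm s_3\pm s_4 .$$

Three of them already give the value of (LP): constraint (10) and any two constraints (11) with opposite sign patterns.

The largest right-hand side is $5$ at each 0-1 point with $y_1=0$, and $1$ at each 0-1 point with $y_1=1$. Hence $\gamma=1$. Now omit any one constraint (11), and consider the point with $y_1=1$ whose signs $s_2,s_3,s_4$ match the omitted pattern. The other seven constraints (11) give at most $-1$ there, and (10) gives $\frac1{10}$. So all eight constraints (11) are needed to close more than a tenth of the gap.

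For any $n\ge3$ and $0<\varepsilon<1$, let $i$ run from $2$ to $n$, and replace the coefficients $2$, $\frac1{10}$ and $\frac{21}{10}$ by $n-2$, $\varepsilon$ and $n-2+\varepsilon$. The resulting problem has $n$ equations and $2n-1$ continuous variables. Three constraints still give the value of (LP), while $2^{n-1}$ are needed to close more than a fraction $\varepsilon$ of the gap.
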